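# SVD-CRPS: A Strictly Proper Spectral Loss Function for Multivariate Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate forecasters are often trained and compared through samples. The usual loss, the energy score, is robust and strictly proper but responds weakly to errors in correlation. The recent MVG-CRPS exploits the eigen-decomposition of the forecast covariance, but its guarantee requires Gaussian distributions. We show that the eigenvalues of *sample* covariance matrices yield a loss, SVD-CRPS, that is strictly proper on all distributions with a finite mean. It uses $m\ge2$ independent draws and is 1-Lipschitz in the observation. We also classify all losses of this form: for each $m\ge3$, a continuous function of the eigenvalues gives a proper loss in every dimension exactly when it is a Thorin–Bernstein function. In dimension $N$, with $m$ a sufficiently large constant multiple of $N$, the divergence of SVD-CRPS is at least an absolute constant times that of MVG-CRPS on every pair of Gaussians, once both losses are scaled to be 1-Lipschitz. Every proper ensemble loss of polynomial growth that is 1-Lipschitz in the observation needs order $N$ draws to achieve this.

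## 1. Introduction

A probabilistic forecast of several quantities must describe how they vary together. The risk of a portfolio or the peak load of a power grid depends on the joint distribution, and correct marginals do not determine it. The loss used to train or rank a forecaster should therefore react to errors in dependence. It should also reward only the true distribution and limit the effect of anomalous observations.

Existing losses meet these requirements in part. The energy score (Gneiting & Raftery, 2007) is strictly proper, grows linearly and needs only samples, but it is known for its weak response to correlation (Pinson & Tastu, 2013). Zheng & Sun (2024) proposed MVG-CRPS, which adds the continuous ranked probability score (CRPS) along the principal axes of a Gaussian forecast. It avoids sampling and is strictly proper within the Gaussian family. This leaves open whether a robust loss computed from samples can be as sensitive as MVG-CRPS while remaining strictly proper outside that family.

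We show that it can. The proof of Zheng & Sun rests on the sum of the square roots of the covariance eigenvalues. That quantity cannot distinguish distributions with the same covariance. When it is computed from finitely many draws, however, its expectation is a *strictly concave functional of the whole distribution*. A jackknife-type formula then turns it into a strictly proper loss. Our contributions are:

- **A complete class of spectral losses.** For each ensemble size $m\ge3$, we determine the continuous functions of the sample eigenvalues that give a proper loss in all dimensions, and which of them give a strictly proper one (Theorem 3.1). The square root gives SVD-CRPS.
- **Domination of MVG-CRPS with $O(N)$ draws.** On every pair of Gaussians, SVD-CRPS is at least as sensitive as MVG-CRPS at the same Lipschitz constant, up to an absolute factor (Theorem 4.2). The means, ranks and condition numbers are arbitrary.
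- **Optimality of the ensemble size.** No proper ensemble loss of polynomial growth that is 1-Lipschitz in the observation achieves this with $o(N)$ draws (Theorem 4.3). The energy score fails to achieve it with any number of draws.

## 2. Related Work

### 2.1 Probabilistic Forecasting

Some forecasters output the parameters of a Gaussian distribution (Salinas et al., 2019). Others are trained directly on their samples (Kan et al., 2022; Lang et al., 2024). A sample-based loss whose expectation is a proper scoring rule is called *fair* (Ferro, 2014). On finite outcome spaces, Frongillo et al. (2022) showed that such losses correspond to scores that are polynomial in the forecast. Leutbecher & Baran (2024) derived a fair log-score from the sample mean and covariance, assuming normality and $m>N+2$. Our propriety theorem needs neither assumption.

Spectral statistics of a batch have also been used to promote or measure diversity, for example through the nuclear norm (Cui et al., 2020) and the Vendi score (Friedman & Dieng, 2023).

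### 2.2 Scoring Rules

Proper scoring rules correspond to concave entropies (Gneiting & Raftery, 2007; Waghmare & Ziegel, 2025). Quadratic entropies give kernel scores, which include the energy score and the variogram score (Scheuerer & Hamill, 2015). Pic et al. (2024) combine scores through fixed transformations. Spectral functions of a *population* matrix underlie the score of Dawid & Sebastiani (1999) and the quantum scores of Frongillo (2022). Those scores identify moments or a matrix, whereas ours identify the distribution.

For $m=2$, our classification problem is solved by Schoenberg (1938), and the answer is the class of Bernstein functions. To our knowledge, the case $m\ge3$ is new. Our sufficiency proof expands a logarithm into squared moments, a device familiar from interpolation arguments for conditional entropy (Abbe & Montanari, 2015). Our necessity proof continues a positive kernel into the complex plane, in the spirit of Korányi's (1956) proof of Löwner's theorem. Proposition 4.1 uses the kind of expansion known for energy distances in high dimension (Zhu & Shao, 2021).

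## 3. Our Method

### 3.1 Multivariate Ensemble Forecasting

Let $P$ be the true distribution on $\mathbb R^N$ and $Q$ the forecast. An ensemble loss $L(\mathbf x,z)$ compares members $\mathbf x=(x_1,\dots,x_m)$ with an observation $z$. Its expected score and divergence are
$$
S(Q,P)=\mathbb E\,L(X_1,\dots,X_m,Z),\qquad D(Q,P)=S(Q,P)-S(P,P),
$$
where $X_1,\dots,X_m\sim Q$ and $Z\sim P$ are independent. The loss is *proper* on a class of distributions if $D\ge0$ there. It is *strictly proper* if, in addition, $D(Q,P)=0$ forces $Q=P$. We write $|\cdot|$ for the Euclidean norm.

Suppose $Q=\mathcal N(\mu_Q,\Sigma_Q)$, and let $\Sigma_Q$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. MVG-CRPS is
$$
\sum_{i=1}^N\operatorname{CRPS}\big(\mathcal N(0,\lambda_i),\,e_i^\top(z-\mu_Q)\big),
$$
where $\operatorname{CRPS}(F,y)=\mathbb E|Y-y|-\frac12\mathbb E|Y-Y'|$ for independent $Y,Y'\sim F$. Its Lipschitz constant in $z$ is $\sqrt N$, and a correct forecast has expected score $\operatorname{tr}\Sigma_Q^{1/2}/\sqrt\pi$. We denote its divergence by $D_{\rm MVG}$. Our statements hold for every choice of eigenvectors.

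### 3.2 SVD-CRPS as Loss Function for Ensemble Forecasting

Let $\varphi:[0,\infty)\to\mathbb R$ be continuous, normalized so that $\varphi(0)=0$. Define the scatter matrix and its spectral sum by
$$
W(\mathbf x)=\sum_{i=1}^m(x_i-\bar x)(x_i-\bar x)^\top,\qquad G_\varphi(\mathbf x)=\operatorname{tr}\varphi\big(W(\mathbf x)\big).
$$
Write $\mathbf x^{i\to z}$ for the ensemble with $x_i$ replaced by $z$. The *spectral loss* is
$$
L_\varphi(\mathbf x,z)=\sum_{i=1}^mG_\varphi(\mathbf x^{i\to z})-(m-1)\,G_\varphi(\mathbf x). \tag{1}
$$
We denote its divergence by $D_\varphi$.

**Theorem 3.1.** *Fix $m\ge3$. The following are equivalent.*

*(a) For every $N$, the loss $L_\varphi$ is proper on the finitely supported distributions on $\mathbb R^N$.*

*(b) There are $a\ge0$ and a positive measure $\nu$ on $(0,\infty)$ such that*
$$
\varphi(\lambda)=a\lambda+\int_0^\infty\log(1+\lambda/t)\,\nu(dt). \tag{2}
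$$

*When (b) holds, $L_\varphi$ is proper in every dimension on the class $\{P:\int\varphi(|x|^2)\,P(dx)<\infty\}$. It is strictly proper on this class if and only if $\nu\ne0$.*

The proof is in Appendix A. The functions (2) are the Thorin–Bernstein functions vanishing at zero (Schilling et al., 2012, Chapter 8). They include $\lambda^p$ for $0<p\le1$, but no nonzero bounded function. Thus $1-e^{-\lambda}$, which gives the Gaussian kernel score for $m=2$, is improper in some dimension for each $m\ge3$.

The square root satisfies (2) with $a=0$ and $\nu(dt)=dt/(2\pi\sqrt t)$. For this choice, $G_\varphi$ is the sum of the singular values of the centered ensemble matrix. We define
$$
\operatorname{SVD\text{-}CRPS}(\mathbf x,z)=\frac{L_{\sqrt{\cdot}}(\mathbf x,z)}{\sqrt{m(m-1)}}
$$
and denote its divergence by $D_{\rm SVD}$. It has the following properties.

- For $m=2$ it is the fair energy score $\frac12(|x_1-z|+|x_2-z|-|x_1-x_2|)$. With Theorem 3.1, this makes it strictly proper on all distributions with a finite mean for every $m\ge2$.
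- It is convex and 1-Lipschitz in $z$, and 2-Lipschitz in each member. Indeed, moving one point by $h$ changes the centered matrix by a matrix of nuclear norm $|h|\sqrt{1-1/m}$.
- It equals $|x-z|$ when every member equals $x$.
- If $P$ has covariance $\Sigma$, then $\sqrt m\,S(P,P)\to\operatorname{tr}\Sigma^{1/2}$ as $m\to\infty$, by the law of large numbers and uniform integrability. The entropy therefore passes from that of the energy score to that of MVG-CRPS, up to scale.

## 4. Evaluation

We compare the losses analytically through their divergences. The proofs are in Appendix B.

### 4.1 Toy Example

We first keep the ensemble small and let the dimension grow.

**Proposition 4.1.** *Fix $m\ge2$ and $K>0$. Let $P,Q$ have mean zero and covariances of trace $N$. Suppose that independent vectors $X,X'$, each drawn from $P$ or $Q$, always satisfy*
$$
\mathbb E\big||X|^2-N\big|^3\le KN^{3/2},\qquad \mathbb E|X^\top X'|^3\le KN^{3/2}.
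$$
*Then*
$$
D_{\rm SVD}(Q,P)=c_m\frac{\|\Sigma_P-\Sigma_Q\|_F^2}{N^{3/2}}+O_{m,K}(1/N),\qquad
c_m=\sqrt{m(m-1)}\,\frac{(m-1)^2+1}{8m^2}.
$$

The assumptions hold, for example, for centered Gaussians with unit variances and bounded eigenvalues. If order $N$ correlations are wrong by a fixed amount, the first term dominates. The limiting gain over the energy score is then $c_m/c_2$, which grows like $\sqrt2\,m$.

| $m$ | 2 | 4 | 8 | 16 | 50 | 100 |
|---|---|---|---|---|---|---|
| $c_m/c_2$ | 1 | 3.1 | 8.3 | 19.3 | 67.3 | 137.9 |

### 4.2 Quantitative Evaluation

The next result is not asymptotic. Write $D_t$ for the divergence of (1) with $\varphi(\lambda)=\log(1+\lambda/t)$. For Gaussian $P,Q$, let
$$
\mathrm{KL}_\tau=\mathrm{KL}\big(\mathcal N(\mu_P,\Sigma_P+\tau I)\,\|\,\mathcal N(\mu_Q,\Sigma_Q+\tau I)\big).
$$
This is the log-score divergence after adding noise of variance $\tau$.

**Theorem 4.2.** *There are absolute constants $C_0,c>0$ such that, for all $N\ge1$, all $m\ge C_0N$ and all Gaussian distributions $P,Q$ on $\mathbb R^N$, possibly singular,*
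$$
D_t(Q,P)\ge c\min\{m,\mathrm{KL}_{2t/m}\}\qquad\text{for every }t>0, \tag{3}
$$
$$
D_{\rm SVD}(Q,P)\ge \frac{c}{\sqrt m}\,D_{\rm MVG}(Q,P). \tag{4}
$$

For $m=\lceil C_0N\rceil$, inequality (4) compares two 1-Lipschitz losses, SVD-CRPS and MVG-CRPS$/\sqrt N$, with a constant independent of the dimension. This order of ensemble size cannot be improved.

**Theorem 4.3.** *Let $N\ge2$. Let $L$ be a measurable $m$-member loss of polynomial growth that is 1-Lipschitz in $z$ for every ensemble. Assume that $L$ is proper on the distributions with finite moments of all orders. Then there is a pair of coordinates for which*
$$
\limsup_{\rho\to0}\frac{D(Q_\rho,Q_0)}{\rho^2}\le\frac{6m}{N^{3/2}}, \tag{5}
$$
*where $Q_\rho$ is the standard Gaussian modified to have correlation $\rho$ in that pair. Consequently, if $D\ge\kappa D_{\rm MVG}/\sqrt N$ on all pairs of Gaussians, then $m\ge\kappa N/100$.*

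A fair kernel score has the same divergence for every $m\ge2$. The energy score therefore obeys (5) with $m=2$, however many samples it receives. Extra samples reduce its Monte Carlo noise but leave its sensitivity unchanged.

## 5. Conclusion

The eigenvalues of a finite ensemble yield strictly proper losses without a parametric model. For $m\ge3$, the Thorin–Bernstein functions are exactly those for which the construction is proper in all dimensions. The square root gives a robust loss that matches MVG-CRPS on all Gaussians up to a constant, using the optimal order of samples among Lipschitz losses.

The results have limits. They assume independent members and concern expected scores, so they do not address the variance of a forecast comparison. The constants in Theorem 4.2 are not optimized, and we do not claim domination of the energy score on every pair of distributions. Direct evaluation through Gram matrices costs $O(Nm^2+m^4)$ operations. Faster eigenvalue updates and experiments with trained forecasters are natural next steps.

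## Impact Statement

This work is theoretical and uses no data. Its intended application is the training and evaluation of forecasts of dependent quantities.

## References

Abbe, E. and Montanari, A. Conditional random fields, planted constraint satisfaction, and entropy concentration. *Theory of Computing*, 11, 2015.

Cui, S. et al. Towards discriminability and diversity: Batch nuclear-norm maximization under label insufficient situations. *CVPR*, 2020.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

Dawid, A. P. and Sebastiani, P. Coherent dispersion criteria for optimal experimental design. *Annals of Statistics*, 27, 1999.

Ferro, C. A. T. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society*, 140, 2014.

Friedman, D. and Dieng, A. B. The Vendi score: A diversity evaluation metric for machine learning. *TMLR*, 2023.

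Frongillo, R. Quantum information elicitation. arXiv:2203.07469, 2022.

Frongillo, R., Kimpara, D., and Waggoner, B. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102, 2007.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 53, 2011.

Kan, K. et al. Multivariate quantile function forecaster. arXiv:2202.11316, 2022.

Korányi, A. On a theorem of Löwner and its connections with resolvents of selfadjoint transformations. *Acta Sci. Math. (Szeged)*, 17, 1956.

Lang, S. et al. AIFS-CRPS: Ensemble forecasting using a model trained with a loss function based on the continuous ranked probability score. arXiv:2412.15832, 2024.

Leutbecher, M. and Baran, S. Ensemble size dependence of the logarithmic score for forecasts issued as multivariate normal distributions. arXiv:2405.13400, 2024.

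Pic, R., Dombry, C., Naveau, P., and Taillardat, M. Proper scoring rules for multivariate probabilistic forecasts based on aggregation and transformation. arXiv:2407.00650, 2024.

Pinson, P. and Tastu, J. Discrimination ability of the energy score. Technical report, Technical University of Denmark, 2013.

Salinas, D. et al. High-dimensional multivariate forecasting with low-rank Gaussian copula processes. *NeurIPS*, 2019.

Scheuerer, M. and Hamill, T. M. Variogram-based proper scoring rules for probabilistic forecasts of multivariate quantities. *Monthly Weather Review*, 143, 2015.

Schilling, R. L., Song, R., and Vondraček, Z. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

Schoenberg, I. J. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

Waghmare, K. and Ziegel, J. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.

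Zheng, V. Z. and Sun, L. MVG-CRPS: A robust loss function for multivariate probabilistic forecasting. arXiv:2410.09133, 2024.

Zhu, C. and Shao, X. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 27, 2021.

---

# Appendix

Throughout, $\alpha=1-1/m$, and $\delta_x$ is the point mass at $x$.

## A. Properties of Spectral Losses

Put $\zeta=P-Q$, $Q_s=Q+s\zeta$ and $h(s)=\int G_\varphi\,dQ_s^{\otimes m}$. When the integrals are finite, $h$ is a polynomial. The symmetry of $G_\varphi$ gives $S(Q,P)=h(0)+h'(0)$ and $S(P,P)=h(1)$. Taylor's formula therefore yields
$$
D_\varphi(Q,P)=-m(m-1)\int_0^1(1-s)\,\mathbb E_{\xi\sim Q_s^{\otimes(m-2)}}\iint G_\varphi(x,x',\xi)\,\zeta(dx)\zeta(dx')\,ds. \tag{6}
$$

### A.1 Proof of Theorem 3.1: Sufficiency and Strictness

First take $\varphi(\lambda)=\log(1+\lambda/t)$, and let $P,Q$ have finite logarithmic moments. Fix $n=m-2$ points $\xi$, with mean $\bar\xi$ and scatter matrix $V$. Define vectors in $\mathbb R^{N+1}$ by
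$$
u(x)=\big(n^{-1/2},\,(tI+V)^{-1/2}(x-\bar\xi)\big),\qquad v(x)=\frac{u(x)}{\sqrt{1+|u(x)|^2}}.
$$
Let $\hat x=(1,x-\bar\xi)$, and consider the matrix
$$
\operatorname{diag}(n,tI+V)+\hat x\hat x^\top+\hat x'\hat x'^\top.
$$
Its upper left entry is $m$, with Schur complement $tI+W(x,x',\xi)$. Computing its determinant also by the rank-two update formula gives
$$
m\det(tI+W)=n\det(tI+V)\big[(1+|u|^2)(1+|u'|^2)-(u^\top u')^2\big],
$$
where primes indicate evaluation at $x'$. Hence, for a constant $C(\xi,t)$,
$$
G_\varphi(x,x',\xi)=C(\xi,t)+\log(1+|u|^2)+\log(1+|u'|^2)-\sum_{k\ge1}\frac{(v^\top v')^{2k}}k.
$$
The series has nonnegative terms and is at most $-\log(1-|v|^2)=\log(1+|u|^2)$, so it can be integrated term by term. Since $\zeta$ has mass zero,
$$
-\iint G_\varphi(x,x',\xi)\,\zeta(dx)\zeta(dx')=\sum_{k\ge1}\frac1k\Big\|\int v(x)^{\otimes2k}\,\zeta(dx)\Big\|^2\ge0. \tag{7}
$$

Suppose (7) vanishes, and let $\tilde\zeta$ be the image of $\zeta$ under $v$. The sum of $\tilde\zeta$ and its reflection through the origin has bounded support, and all its moments are zero. This sum therefore vanishes. The first coordinate of $v$ is positive, so the two summands live on disjoint sets and $\tilde\zeta=0$. Since $v$ is a homeomorphism onto its image, $\zeta=0$. By (6), $D_t(Q,P)>0$ whenever $Q\ne P$.

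Now let $\varphi$ satisfy (2). It is nondecreasing and subadditive, so
$$
0\le G_\varphi(\mathbf x)\le N\sum_i\varphi(|x_i|^2).
$$
All expected scores on the stated class are thus finite. For the linear term in (2), insert $\operatorname{tr}W=m^{-1}\sum_{i<j}|x_i-x_j|^2$ into (6). Applying Tonelli's theorem to each expectation of $G_\varphi$ gives
$$
D_\varphi(Q,P)=a(m-1)|\mu_P-\mu_Q|^2+\int D_t(Q,P)\,\nu(dt), \tag{8}
$$
where the first term is omitted if $a=0$. This proves propriety. It also shows that propriety is strict exactly when $\nu\neq0$. ∎

### A.2 Proof of Theorem 3.1: Necessity

We use two facts from Schilling et al. (2012, Chapters 6 and 7). First, suppose $\psi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and has $\operatorname{Im}\psi\ge0$ on the upper half-plane. Then
$$
\psi(\lambda)=a_0+a\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,\nu(dt),\qquad a_0,a\ge0,\quad\nu\ge0. \tag{9}
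$$
Second, functions of the form (9) are closed under finite pointwise limits on $(0,\infty)$. Now assume (a).

**Step 1: a conditionally negative kernel.** Put $K(x,x')=G_\varphi(x,x',0,\dots,0)$. We claim that
$$
\sum_{i,j}c_ic_jK(x_i,x_j)\le0\qquad\text{whenever }\sum_ic_i=0. \tag{10}
$$
Let $Q$ put mass $1-\varepsilon$ at the origin and spread the rest evenly over the $x_i$. Take $\zeta=\sum_i c_i\delta_{x_i}$. For small $|s|$, the measure $Q+s\zeta$ is a distribution, and propriety gives $h(s)\le h(0)+sh'(0)$. Thus $h''(0)\le0$. Letting $\varepsilon\to0$ proves (10).

**Step 2: smoothing.** Since $D_\varphi(\delta_0,\delta_x)=m\varphi(\alpha|x|^2)$, we have $\varphi\ge0$. Applying (10) to the points $x,-x,0$ with weights $1,1,-2$ gives $\varphi(2s)\le4\varphi(\alpha s)$ for $s\ge0$. Hence $\max_{[0,2r]}\varphi\le4\max_{[0,r]}\varphi$, and so $\varphi(\lambda)\le C(1+\lambda^2)$.

For a standard normal variable $g$, set $\varphi_\varepsilon(\lambda)=\mathbb E\,\varphi(\lambda e^{\varepsilon g})$. This function is continuous, vanishes at zero, and converges pointwise to $\varphi$ as $\varepsilon\to0$. It inherits (10), because (10) is preserved under dilation. Moreover, $w\mapsto\varphi_\varepsilon(e^w)$ is a Gaussian convolution and extends to an entire function. Put
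$$
\psi_\varepsilon(\lambda)=\lambda\varphi_\varepsilon'(\lambda),\qquad \Psi(w)=\psi_\varepsilon(e^w).
$$
Then $\Psi$ is entire and real on $\mathbb R$. In the next step, $K$ refers to $\varphi_\varepsilon$.

**Step 3: a positive divided difference.** Write $s=|x|^2$, $s'=|x'|^2$, $p=x^\top x'$ and $\beta=1-2/m>0$. The two possibly nonzero eigenvalues of $W(x,x',0,\dots,0)$ satisfy
$$
\lambda_1+\lambda_2=\alpha(s+s')-2p/m,\qquad \lambda_1\lambda_2=\beta(ss'-p^2).
$$
Thus $K=f(s,s',p)$ for some function $f$. For $s,s'>0$ and $p=0$, the eigenvalues are positive and distinct, since $\alpha^2>\beta$. Differentiation gives
$$
-\frac m2\,\partial_pf(s,s',0)=\frac{\psi_\varepsilon(\lambda_1)-\psi_\varepsilon(\lambda_2)}{\lambda_1-\lambda_2}. \tag{11}
$$

We show that (11) is a positive semidefinite kernel in $(s,s')$. Fix finitely many $s_i>0$ and real numbers $c_i$, and let $0<\theta<1$. In a sufficiently large dimension, choose orthonormal vectors $e_0$ and $e_{i,l,\pm}$ for $1\le l\le r$. Apply (10) to the points
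$$
\sqrt{s_i}\,\big(\sqrt{1-\theta}\,e_{i,l,\pm}\pm\sqrt\theta\,e_0\big)\qquad\text{with weights}\qquad \pm\frac{c_i}{r\sqrt{s_i}}.
$$
Pairs of identical points contribute $O(1/r)$. Letting $r\to\infty$ gives
$$
\sum_{i,j}\frac{c_ic_j}{\sqrt{s_is_j}}\Big[f\big(s_i,s_j,\theta\sqrt{s_is_j}\big)-f\big(s_i,s_j,-\theta\sqrt{s_is_j}\big)\Big]\le0.
$$
Dividing by $\theta$ and letting $\theta\to0$ proves the claim.

**Step 4: continuation.** Put $s=e^\sigma$, $s'=e^{\sigma'}$ and $\chi=\alpha/\sqrt\beta>1$. At $p=0$, the eigenvalues are $e^{w\pm\eta}$, where
$$
w=\frac{\sigma+\sigma'+\log\beta}2,\qquad \cosh\eta=\chi\cosh\frac{\sigma-\sigma'}2.
$$
The kernel (11) becomes
$$
k(\sigma,\sigma')=\frac{\Psi(w+\eta)-\Psi(w-\eta)}{2e^w\sinh\eta}.
$$
The right side is holomorphic and even in $\eta$ on the strip $|\operatorname{Im}\eta|<\pi$. It is therefore a holomorphic function of $w\in\mathbb C$ and $\cosh\eta\in\mathbb C\setminus(-\infty,-1]$.

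Let $\Omega$ be the strip $|\operatorname{Im}\sigma|<\arccos(-1/\chi)$. For $y\in\Omega$, the number $\chi\cosh y$ is real only when $y$ is real or purely imaginary, and in both cases it exceeds $-1$. Hence $k$ extends holomorphically to $\Omega\times\Omega$.

We claim that $k(\sigma,\bar\sigma)\ge0$ on $\Omega$. Take an open rectangle that meets the real axis and has compact closure in $\Omega$. Let $E_\sigma$ be the reproducing kernels of the Hilbert space of square-integrable holomorphic functions on this rectangle. The bounded form
$$
\mathcal B(f_1,f_2)=\iint k(\sigma,\overline{\sigma'})\,\overline{f_1(\sigma)}\,f_2(\sigma')\,dA(\sigma)\,dA(\sigma')
$$
satisfies $\mathcal B(E_\sigma,E_{\sigma'})=k(\sigma,\overline{\sigma'})$. By Step 3, it is nonnegative on the span of the $E_\sigma$ with $\sigma$ real. That span is dense by the identity theorem, which proves the claim.

Given $w\in\mathbb R$ and $0<\vartheta<\pi$, choose $\sigma\in\Omega$ with $\operatorname{Re}\sigma=w-\frac12\log\beta$ and $\chi\cos(\operatorname{Im}\sigma)=\cos\vartheta$. Then
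$$
0\le k(\sigma,\bar\sigma)=\frac{\operatorname{Im}\Psi(w+i\vartheta)}{e^w\sin\vartheta}.
$$
So $\psi_\varepsilon(\lambda)=\Psi(\log\lambda)$ has nonnegative imaginary part on the upper half-plane.

**Step 5: conclusion.** In particular, $\psi_\varepsilon$ is nondecreasing on $(0,\infty)$. If it took a negative value, then $\varphi_\varepsilon'(\lambda)\le-c/\lambda$ near zero for some $c>0$, contradicting continuity at zero. Thus $\psi_\varepsilon\ge0$, and it has the form (9).

It follows that $\varphi_\varepsilon$ is concave and $0\le\psi_\varepsilon\le\varphi_\varepsilon$. These bounds are locally uniform for $\varepsilon\le1$. By Helly's selection theorem, $\psi_\varepsilon$ converges pointwise along a sequence $\varepsilon\to0$, and the limit $\psi$ has the form (9). Bounded convergence gives
$$
\varphi(\lambda)-\varphi(\lambda_0)=\int_{\lambda_0}^\lambda\psi(r)\,\frac{dr}r.
$$
Letting $\lambda_0\to0$ forces $a_0=0$ and yields (2). ∎

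## B. Evaluation Details

Write $\Delta=\Sigma_P-\Sigma_Q$ and $b=\mu_P-\mu_Q$.

### B.1 Proof of Proposition 4.1

Let $X_1,\dots,X_m$ be independent, each with law $P$ or $Q$, and let $\Sigma_i$ be the covariance of $X_i$. Write their Gram matrix as $N(I+H)$, and put $\Pi=I-\mathbf 1\mathbf 1^\top/m$. The nonzero eigenvalues of $W$ are those of $N\Pi(I+H)\Pi$.

For $y\ge-1$, we have $|\sqrt{1+y}-1-y/2+y^2/8|\le|y|^3$. Applying this to the eigenvalues of $\Pi H\Pi$ on $\mathbf 1^\perp$ gives
$$
G_{\sqrt\cdot}=\sqrt N\Big[m-1+\tfrac12\operatorname{tr}(\Pi H)-\tfrac18\operatorname{tr}(\Pi H\Pi H)\Big]+O\big(\sqrt N\|H\|_F^3\big).
$$
The expected remainder is $O_{m,K}(1/N)$.

The entries $H_{ij}$ with $i\le j$ are centered and uncorrelated. For $i<j$, we have $\mathbb EH_{ij}^2=\operatorname{tr}(\Sigma_i\Sigma_j)/N^2$, and the coefficient of $H_{ij}^2$ in $\operatorname{tr}(\Pi H\Pi H)$ is $2(\alpha^2+m^{-2})$. In (6), only the term involving the laws of both $X_1$ and $X_2$ survives. The expected double integral is therefore
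$$
-\frac{\alpha^2+m^{-2}}{4N^{3/2}}\|\Delta\|_F^2+O_{m,K}(1/N).
$$
Substituting into (6) and dividing by $\sqrt{m(m-1)}$ proves the result. ∎

### B.2 Proof of Theorem 4.2: Comparison with the Log-Score

Here $c,C$ denote positive absolute constants. Let $M$ be an $N\times N$ standard Wishart matrix with $m-1$ or $m-2$ degrees of freedom. If $m/N$ exceeds a sufficiently large absolute constant, then
$$
\Pr\big(\tfrac m2I\preceq M\preceq2mI\big)\ge\tfrac12,\qquad \mathbb E\,\lambda_{\max}(M)\le Cm,\qquad \mathbb E\,\lambda_{\min}(M)^{-2}\le Cm^{-2}. \tag{12}
$$
These bounds follow from the standard tail estimates for Gaussian singular values (Davidson & Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition A.3). We call the event in (12) *good*.

Fix $t>0$, and put $\tau=2t/m$ and $A=\Sigma_Q+\tau I$. Let $d_1,\dots,d_N>-1$ be the eigenvalues of $A^{-1/2}\Delta A^{-1/2}$, and define
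$$
J=\sum_i\big(d_i-\log(1+d_i)\big),\qquad U=\sum_i(1+d_i),\qquad q=b^\top A^{-1}b.
$$
Then $\mathrm{KL}_\tau=(J+q)/2$ and $U-N\le\operatorname{tr}(A^{-1}\Sigma_P)\le U$.

**Step 1: an exact expression.** The scatter matrix of $m$ Gaussian draws with covariance $\Sigma$ is distributed as $\Sigma^{1/2}M\Sigma^{1/2}$, where $M$ has $m-1$ degrees of freedom. With $\Xi=tM^{-1}$, the expected score of a correct forecast is
$$
F(\Sigma)=\mathbb E\log\det(I+M\Sigma/t)=\mathbb E\log\det(\Sigma+\Xi)+\text{const}.
$$

Let $V=\Sigma_Q^{1/2}M'\Sigma_Q^{1/2}$ and $\bar X$ be the scatter matrix and mean of $m-1$ draws from $Q$. They are independent, and $M'$ has $m-2$ degrees of freedom. Adding the point $Z\sim P$ changes $V$ to $V+yy^\top$, where
$$
y=\sqrt\alpha\,(Z-\bar X)\sim\mathcal N(\sqrt\alpha\,b,\Sigma_\alpha),\qquad \Sigma_r:=\Sigma_Q+r\Delta.
$$
Put $R=(tI+V)^{-1}$. For $y\sim\mathcal N(\mu,\Sigma)$ independent of $R$, define
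$$
\Gamma(\mu,\Sigma)=\mathbb E\log(1+y^\top Ry),\qquad \gamma(r)=\Gamma(0,\Sigma_r).
$$
The matrix determinant lemma gives
$$
D_t(Q,P)=m\big[\Gamma(\sqrt\alpha\,b,\Sigma_\alpha)-\gamma(0)\big]+F(\Sigma_Q)-F(\Sigma_P). \tag{13}
$$

Using $\log(1+x)=\int_0^\infty(1-e^{-ux})e^{-u}\,du/u$ and the Gaussian Laplace transform, we obtain
$$
\Gamma(\mu,\Sigma)=\mathbb E\int_0^\infty\left[1-\frac{\exp\big(-u\,\mu^\top(R^{-1}+2u\Sigma)^{-1}\mu\big)}{\det(I+2uR\Sigma)^{1/2}}\right]e^{-u}\,\frac{du}u. \tag{14}
$$
We will use the bound
$$
R\preceq\frac\Lambda m A^{-1},\qquad \Lambda=\max\{2,m/\lambda_{\min}(M')\},\qquad \mathbb E\Lambda^2\le C.
$$
On the good event for $M'$, we also have $\frac m2A\preceq R^{-1}\preceq2mA$.

Below we choose a small absolute constant $\eta\le1$, and then choose $C_0\ge2/\eta$.

**Step 2: the case $U\le\eta m$.** Let $F'$ be the right derivative of $F(\Sigma_r)$ at $r=0$. Apply (13) with true distribution $\mathcal N(\mu_Q,\Sigma_r)$. The divergence is nonnegative by Theorem 3.1, so dividing by $r$ and letting $r\downarrow0$ gives $m\alpha\gamma'(0)\ge F'$. Consequently $D_t(Q,P)\ge T_1+T_2+T_3$, where
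$$
\begin{aligned}
T_1&=F(\Sigma_Q)+F'-F(\Sigma_P),\\
T_2&=m\big[\gamma(\alpha)-\gamma(0)-\alpha\gamma'(0)\big],\\
T_3&=m\big[\Gamma(\sqrt\alpha\,b,\Sigma_\alpha)-\gamma(\alpha)\big].
\end{aligned}
$$

The first term equals
$$
T_1=2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma_P+\Xi)\,\|\,\mathcal N(0,\Sigma_Q+\Xi)\big).
$$
On the good event for $M$, we have $\Xi\preceq\tau I$. Adding independent noise decreases relative entropy, so $T_1\ge J/2$.

For the second term, put $R_*=(R^{-1}+2u\Sigma_r)^{-1}\preceq R$. For $0\le r\le1$,
$$
0\le\partial_r^2\det(I+2uR\Sigma_r)^{-1/2}
=\frac{u^2\big[(\operatorname{tr}R_*\Delta)^2+2\operatorname{tr}(R_*\Delta R_*\Delta)\big]}{\det(I+2uR\Sigma_r)^{1/2}}
\le\frac{3u^2\Lambda^2}{m^2}\Big(\sum_i|d_i|\Big)^2.
$$
We have $d-\log(1+d)\ge\frac14\min\{d^2,|d|\}$. Treating the indices with $|d_i|\le1$ by Cauchy–Schwarz and those with $d_i>1$ directly gives
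$$
\Big(\sum_i|d_i|\Big)^2\le8(N+U)J.
$$
By (14), $|T_2|\le C(N+U)J/m\le2C\eta J$. We fix $\eta$ so that $|T_2|\le J/4$.

For the third term, (14) expresses $T_3$ through a nonnegative integrand. Restrict it to $\frac12\le u\le1$ and to the good event for $M'$. Since $\operatorname{tr}(A^{-1}\Sigma_\alpha)\le\max\{N,U\}\le m$, we have there
$$
\det(I+2uR\Sigma_\alpha)^{-1/2}\ge e^{-2},\qquad R^{-1}+2u\Sigma_\alpha\preceq4mA.
$$
Hence $T_3\ge cm\big(1-e^{-q/(16m)}\big)\ge c'\min\{m,q\}$ for an absolute $c'>0$. Altogether,
$$
D_t(Q,P)\ge J/4+c'\min\{m,q\},
$$
which implies (3).

**Step 3: the case $U>\eta m$.** Now $N\le U/2$. On the good event for $M'$,
$$
\operatorname{tr}(R\Sigma_\alpha)\ge\frac{\alpha(U-N)}{2m}\ge\frac U{8m}.
$$
For standard normal variables $g_i$ and weights $w_i\ge0$ with sum $w$, concavity gives
$$
\mathbb E\log\Big(1+\sum_iw_ig_i^2\Big)\ge\mathbb E\log(1+wg_1^2)\ge\Pr(|g_1|\ge1)\log(1+w).
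$$
Together with (14), this yields
$$
\Gamma(\sqrt\alpha\,b,\Sigma_\alpha)\ge\gamma(\alpha)\ge c\log(1+U/m).
$$
Also, $m\gamma(0)\le m\,\mathbb E\operatorname{tr}(R\Sigma_Q)\le CN$.

Finally, $(\Sigma_Q+\Xi)^{-1}\preceq\max\{1,2\lambda_{\max}(M)/m\}A^{-1}$. The arithmetic–geometric mean inequality and Jensen's inequality therefore give
$$
F(\Sigma_P)-F(\Sigma_Q)\le N\log\frac{\mathbb E\operatorname{tr}\big[(\Sigma_Q+\Xi)^{-1}(\Sigma_P+\Xi)\big]}N\le N\log(1+CU/N).
$$
With $\varepsilon=N/m$, equation (13) now implies
$$
\frac{D_t(Q,P)}m\ge(c-\varepsilon)\log(1+U/m)-C\varepsilon-\varepsilon\log(1+C/\varepsilon).
$$
For sufficiently large $C_0$, the right side is at least $\frac c4\log(1+\eta)$. This proves (3). ∎

### B.3 Proof of Theorem 4.2: Comparison with MVG-CRPS

Put
$$
\mathcal I=\int_0^\infty\min\{m,\mathrm{KL}_\tau\}\,\frac{d\tau}{\sqrt\tau}.
$$
By (3), (8) and the substitution $t=m\tau/2$, we have $D_{\rm SVD}\ge c\,\mathcal I/\sqrt m$. It remains to prove that $D_{\rm MVG}\le2\mathcal I$.

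Let $(\lambda_i,e_i)$ be the chosen eigenpairs of $\Sigma_Q$. Put $b_i=e_i^\top b$ and $p_i=e_i^\top\Sigma_Pe_i$. For a standard normal variable $g$,
$$
D_{\rm MVG}(Q,P)=\sum_i\mathbb E\big|b_i+g\sqrt{\lambda_i+p_i}\big|-\frac{\operatorname{tr}\Sigma_Q^{1/2}+\operatorname{tr}\Sigma_P^{1/2}}{\sqrt\pi}. \tag{15}
$$

Suppose first that $\Sigma_Q$ is nonsingular. Taylor's theorem and concavity give, respectively,
$$
\mathbb E|b_i+sg|\le\sqrt{\frac2\pi}\Big(s+\frac{b_i^2}{2s}\Big),\qquad
\sqrt{\lambda_i+p_i}\le\sqrt{2\lambda_i}+\frac{p_i-\lambda_i}{2\sqrt{2\lambda_i}}.
$$
Thus $D_{\rm MVG}\le B/\sqrt\pi+b^\top\Sigma_Q^{-1/2}b/\sqrt{2\pi}$, where
$$
B=\tfrac12\operatorname{tr}(\Sigma_Q^{-1/2}\Delta)+\operatorname{tr}\Sigma_Q^{1/2}-\operatorname{tr}\Sigma_P^{1/2}.
$$
Integrate the identity
$$
2\,\mathrm{KL}_\tau=\operatorname{tr}\big[(\Sigma_Q+\tau I)^{-1}(\Delta+bb^\top)\big]+\log\det(I+\Sigma_Q/\tau)-\log\det(I+\Sigma_P/\tau)
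$$
against $d\tau/(2\pi\sqrt\tau)$. The case $b=0$ shows that $B\ge0$. The general case then gives
$$
D_{\rm MVG}(Q,P)\le B+\tfrac12b^\top\Sigma_Q^{-1/2}b=\frac1\pi\int_0^\infty\mathrm{KL}_\tau\,\frac{d\tau}{\sqrt\tau}. \tag{16}
$$

For arbitrary Gaussians, add $\rho I$ to both covariances and keep the same eigenvectors. This increases the sum in (15), and increases the subtracted term by at most $2N\sqrt\rho$. By (16), for every $\rho>0$,
$$
D_{\rm MVG}(Q,P)\le2N\sqrt\rho+\frac1\pi\int_0^\infty\mathrm{KL}_{\tau+\rho}\,\frac{d\tau}{\sqrt\tau}.
$$
The function $\mathrm{KL}_\tau$ is nonincreasing and tends to zero. Let $\rho_*=\inf\{\tau>0:\mathrm{KL}_\tau\le m\}$. For $\rho>\rho_*$, we have $\mathrm{KL}_{\tau+\rho}\le\min\{m,\mathrm{KL}_\tau\}$, so the last integral is at most $\mathcal I$. Also $2N\sqrt{\rho_*}\le2m\sqrt{\rho_*}\le\mathcal I$. Letting $\rho\downarrow\rho_*$ gives $D_{\rm MVG}\le2\mathcal I$ and proves (4). ∎

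### B.4 Proof of Theorem 4.3

Let $X_1,\dots,X_m,Z$ be independent with law $Q_0=\mathcal N(0,I)$. Put
$$
\tilde L(\mathbf x,z)=L(\mathbf x,z)-\mathbb EL(\mathbf x,Z),\qquad \omega(z)=\mathbb E|z-Z|.
$$
The Lipschitz assumption gives $|\tilde L(\mathbf x,z)|\le\omega(z)$. On $L^2(Q_0)$, define the bounded bilinear form
$$
T(f,g)=-\mathbb E\Big[\tilde L(\mathbf X,Z)\,g(Z)\sum_{i=1}^mf(X_i)\Big].
$$
For every $Q$ with finite moments of all orders,
$$
D(Q,Q_0)+D(Q_0,Q)=-\iint\tilde L(\mathbf x,z)\,(Q^{\otimes m}-Q_0^{\otimes m})(d\mathbf x)\,(Q-Q_0)(dz). \tag{17}
$$
If $f$ is bounded and centered and $Q=(1+\varepsilon f)Q_0$, the right side is $\varepsilon^2T(f,f)+O(\varepsilon^3)$. By propriety and density, $T(f,f)\ge0$ for all centered $f\in L^2(Q_0)$.

Take a finite partition of $\mathbb R^N$ into sets $E$ of positive measure. On the functions that are constant on each cell, $T$ has trace
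$$
\sum_E\frac{T(1_E,1_E)}{Q_0(E)}\le m\sum_E\mathbb E\big[\omega(Z)1_E(Z)\big]\le m\sqrt{2N}.
$$
Since $T(1,1)=0$, its trace on the centered subspace is the same.

The functions $h_{jk}(x)=x_jx_k$, for $j<k$, are centered and orthonormal. Let $\bar h_{jk}$ be their conditional expectations on the partition. Diagonalize the symmetric part of $T$ on the centered subspace, where it is positive semidefinite. Bessel's inequality then gives $\sum_{j<k}T(\bar h_{jk},\bar h_{jk})\le m\sqrt{2N}$. Passing to the limit along refining partitions that generate the Borel sets yields
$$
\sum_{j<k}T(h_{jk},h_{jk})\le m\sqrt{2N}.
$$
Some pair therefore satisfies
$$
T(h_{jk},h_{jk})\le\frac{2m\sqrt{2N}}{N(N-1)}\le\frac{6m}{N^{3/2}}.
$$
For this pair, $dQ_\rho/dQ_0=1+\rho h_{jk}+o(\rho)$ in $L^2(Q_0)$. Hence (17) with $Q=Q_\rho$ equals $\rho^2T(h_{jk},h_{jk})+o(\rho^2)$. Both divergences are nonnegative, so (5) follows.

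Finally, (15) gives
$$
D_{\rm MVG}(Q_\rho,Q_0)=\frac1{\sqrt\pi}\sum_{\lambda=1\pm\rho}\Big(\sqrt{2(1+\lambda)}-\sqrt\lambda-1\Big)=\frac{\rho^2}{8\sqrt\pi}+o(\rho^2).
$$
If $D\ge\kappa D_{\rm MVG}/\sqrt N$, then (5) implies $m\ge\kappa N/(48\sqrt\pi)\ge\kappa N/100$. ∎
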